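# Minimum-Attention Covariance Steering over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabbagh, Eldesoukey, Abdelgalil and Georgiou proved that an $n$-dimensional Gauss–Markov process can be steered between positive definite covariances with minimal attention when spatial attention has weight $\alpha>0$, and they bounded the spectrum of optimal paths. For nonsingular noise, their bounds deteriorate at least exponentially in $\sqrt T$, where $T$ is the horizon. We extend existence to all $\alpha\in[0,1]$, for arbitrary noise, by showing that a constant symmetric gain is always feasible. For nonsingular noise and $T\ge1$, we prove that every optimal covariance lies between $cI$ and $CT^{4n-1}I$, with constants independent of $T$ and $\alpha$. If, in addition, $\alpha$ exceeds a threshold $\alpha_0<1$ that depends on the noise and the endpoints, every eigenvalue at time $t$ has exact order $1+\min(t,T-t)$, and the rescaled path converges to a sine profile. For singular noise we obtain polynomial bounds when $\alpha=1$.

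## I. INTRODUCTION

A feedback law that changes little from state to state, and from one instant to the next, is easy to implement. In 1997 Brockett [1] made this a design criterion. He charged a law $U(t,X)$ for the size of $\nabla_XU$ and $\partial_tU$, and called the charge *attention*.

Sabbagh, Eldesoukey, Abdelgalil and Georgiou [2] developed an averaged form of the criterion for the process $dX_t=A_tX_t\,dt+B\,dW_t$. Its covariance obeys
$$\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t^\top+Q,\qquad Q:=BB^\top.\tag{1}$$
The task is to steer it from $\Sigma_{\rm init}$ to $\Sigma_{\rm fin}$, both positive definite, while minimizing
$$J_\alpha=\alpha\int_0^T\operatorname{tr}(A_tA_t^\top)\,dt+(1-\alpha)\int_0^T\operatorname{tr}(\dot A_t\Sigma_t\dot A_t^\top)\,dt.\tag{2}$$
The two integrals are the spatial and the temporal attention. The main theorem of [2] states that for $\alpha\in(0,1)$ a minimizer exists, and that every minimizer satisfies
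$$e^{-2\omega}\lambda_{\min}(\Sigma_{\rm init})I\le\Sigma_t\le e^{2\omega}\big(\lambda_{\max}(\Sigma_{\rm init})+T\lambda_{\max}(Q)\big)I,\tag{3}$$
where $\omega=\sqrt{TJ^\star_\alpha/\alpha}$ and $J_\alpha^\star$ is the optimal cost. The same is shown for $\alpha=1$. The case $\alpha=0$ is treated under the hypothesis that some constant gain is feasible.

When $Q>0$, the exponent $\omega$ grows at least like $\sqrt T$ (Remark 2). Thus (3) leaves open whether optimal paths nearly degenerate, or become enormous, over a long horizon. The subsequent papers [3], [4] concern symmetric gains without noise. In that setting a feasible constant gain comes from the logarithm of the optimal transport map [4, Remark 3]. Infinite-horizon limits in covariance steering are studied in [5], for a different cost. We know of no earlier improvement of (3).

Our results are as follows.

- *Existence for every weight.* For any $B$, a constant symmetric gain is feasible. This settles existence at $\alpha=0$, and gives explicit bounds that are uniform over $\alpha\in(0,1]$ (Theorem 1).
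- *Polynomial bounds.* If $Q>0$ and $T\ge1$, then $cI\le\Sigma_t\le CT^{4n-1}I$, uniformly over $\alpha\in[0,1]$ (Theorem 2).
- *Sharp bounds.* If $Q>0$, there is $\alpha_0<1$, independent of $T\ge1$, such that for $\alpha\ge\alpha_0$ all eigenvalues of $\Sigma_t$ have order $1+\min(t,T-t)$ (Theorem 3).
- *A universal profile.* Under the same hypotheses, $T^{-1}\Sigma_{Tu}\to\pi^{-1}\sin(\pi u)\,Q$ as $T\to\infty$ (Theorem 4).

The bounds and the limit hold for every minimizer, so uniqueness is not needed.

*Organization of this article.* Sections II and III contain preliminaries and the problem statement. Section IV proves existence and the polynomial bounds. Section V treats weights near $1$, as well as singular noise at $\alpha=1$. Section VI treats $\alpha=0$, and Section VII lists what remains open.

## II. NOTATION AND PRELIMINARIES

We write $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and the positive definite matrices. The Frobenius norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the operator norm. Put $q=\lambda_{\min}(Q)$. Let $\underline\sigma$ and $\bar\sigma$ be the least and the greatest of the eigenvalues of $\Sigma_{\rm init}$ and $\Sigma_{\rm fin}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the *data* $(n,Q,\Sigma_{\rm init},\Sigma_{\rm fin})$.

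A *path* is a pair $(A,\Sigma)$, locally of class $H^1$, that solves (1) with $\Sigma_t\in\mathbb S^n_+$. Along a path we write
$$P=\Sigma^{-1},\qquad p=\|P\|,\qquad E=\operatorname{tr}(\dot A\Sigma\dot A^\top),$$
so that $|\dot A|^2\le pE$. If $\Phi$ is the transition matrix of $A$, then
$$\Sigma_t=\Phi(t,u)\Sigma_u\Phi(t,u)^\top+\int_u^t\Phi(t,v)Q\Phi(t,v)^\top dv.\tag{4}$$
If $u\le t$ and $\int_u^t|A|\le\omega$, Grönwall's inequality gives
$$\begin{gathered}\|\Sigma_u\|\le e^{2\omega}\|\Sigma_t\|,\\ e^{-2\omega}\big(\lambda_{\min}(\Sigma_u)+(t-u)q\big)I\le\Sigma_t\le e^{2\omega}\big(\|\Sigma_u\|+(t-u)\|Q\|\big)I.\end{gathered}\tag{5}$$
The function $p$ is locally Lipschitz. Evaluating $\dot P=-PA-A^\top P-PQP$ on a top eigenvector of $P$, we find for $q>0$ that
$$\dot p\le2|A|p-qp^2\le|A|^2/q\quad\text{a.e.}\tag{6}$$

Equation (1) is affine in $(A\Sigma,\Sigma)$, a standard observation in covariance steering [6]. Hence two paths $(A,\Sigma)$ and $(A^\circ,\Sigma^\circ)$ can be spliced with a smooth cutoff $\chi_t\in[0,1]$. The result is the path
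$$\tilde\Sigma=\chi\Sigma+(1-\chi)\Sigma^\circ,\qquad \tilde A=A^\circ+\Big[\chi(A-A^\circ)\Sigma+\tfrac12\dot\chi(\Sigma-\Sigma^\circ)\Big]\tilde\Sigma^{-1}.\tag{7}$$
Finally, on a compact interval $K$, the embedding $H^1\subset C^0$ gives
$$\int_K|A|^4\le C_K\int_K|A|^2\cdot\int_K\big(|A|^2+|\dot A|^2\big).\tag{8}$$

## III. PROBLEM FORMULATION

**Problem 1.** Given $T>0$, $\alpha\in[0,1]$, a matrix $B$ with $n$ rows, and $\Sigma_{\rm init},\Sigma_{\rm fin}\in\mathbb S^n_+$, minimize (2) over all $H^1$ paths on $[0,T]$ with $\Sigma_0=\Sigma_{\rm init}$ and $\Sigma_T=\Sigma_{\rm fin}$.

For $\alpha>0$ we put $\gamma=(1-\alpha)/\alpha$. The normalized cost on an interval $K$ and the optimal value are
$$\mathcal J_\gamma(K)=\int_K\big(|A|^2+\gamma E\big),\qquad V_\gamma=J_\alpha^\star/\alpha.$$

We use the following facts from [2, Theorems 1 and 3–7]. For $\alpha\in(0,1]$ a minimizer exists. Every minimizer is smooth and has a smooth symmetric multiplier $\Lambda$, here divided by $\alpha$, such that
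$$\dot\Lambda=-\Lambda A-A^\top\Lambda+\gamma\dot A^\top\dot A,\qquad \Lambda\Sigma=A-\gamma\tfrac{d}{dt}(\dot A\Sigma).\tag{9}$$
For $\alpha=1$, [2] minimizes over $A\in L^2$. Those minimizers are smooth, so they coincide with the minimizers of Problem 1.

For $r>0$, define the *rescaling*
$$A^r_u=rA_{T+ru},\qquad\Sigma^r_u=r^{-1}\Sigma_{T+ru},\qquad u\in[-T/r,0].$$
This is a path with the same $Q$. Its cost $\mathcal J_{\gamma/r}(K)$ equals $r$ times the cost $\mathcal J_\gamma(T+rK)$ of the original path. A minimizer with weight $\gamma$ therefore becomes a minimizer, between its own endpoints, with weight $\gamma/r$.

## IV. MAIN RESULTS

We first construct feasible gains with a prescribed time profile. They yield existence and estimates of the optimal cost, from which we then derive spectral bounds.

### A. Existence of a minimizer for every weight

The next lemma uses Brouwer degree, which Armstrong and Hillar [7] applied to word equations in positive definite matrices.

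**Lemma 1 (Symmetric gains).** *Let $g:[0,T]\to(0,\infty)$ be smooth and put $G_t=\int_t^Tg$. For any $B$ there is $S\in\mathbb S^n$ such that $A_t=g_tS$ steers $\Sigma_{\rm init}$ to $\Sigma_{\rm fin}$. If $Sv=\lambda v$ and $|v|=1$, then*
$$v^\top\Sigma_{\rm fin}v=e^{2\lambda G_0}\,v^\top\Sigma_{\rm init}v+v^\top Qv\int_0^Te^{2\lambda G_t}dt.\tag{10}$$

*Proof.* For $\mu\in[0,1]$ define $F_\mu:\mathbb S^n\to\mathbb S^n$ by
$$F_\mu(S)=e^{G_0S}\big((1-\mu)\underline\sigma I+\mu\Sigma_{\rm init}\big)e^{G_0S}+\mu\int_0^Te^{G_tS}Qe^{G_tS}dt.$$
By (4), we must solve $F_1(S)=\Sigma_{\rm fin}$, and (10) then follows.

If $Sv=\lambda v$ and $|v|=1$, then
$$\underline\sigma e^{2\lambda G_0}\le v^\top F_\mu(S)v\le\bar\sigma e^{2\lambda G_0}+\|Q\|\int_0^Te^{2\lambda G_t}dt.$$
The left side tends to $\infty$ as $\lambda\to\infty$, and the right side tends to $0$ as $\lambda\to-\infty$. So all solutions of $F_\mu(S)=\Sigma_{\rm fin}$ lie in one open ball, independent of $\mu$. The degree of $F_\mu$ on that ball at $\Sigma_{\rm fin}$ is therefore independent of $\mu$. It equals $\pm1$, because $F_0(S)=\underline\sigma e^{2G_0S}$ is a diffeomorphism onto $\mathbb S^n_+$. Hence a solution exists for $\mu=1$. ∎

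**Theorem 1.** *For every $B$ and $T>0$, a constant symmetric gain is feasible, and Problem 1 has a solution for every $\alpha\in[0,1]$. For $\alpha\in(0,1]$, every solution satisfies*
$$e^{-2\sqrt n\,\ell}\underline\sigma I\le\Sigma_t\le e^{2\sqrt n\,\ell}(\bar\sigma+T\|Q\|)I,\qquad \ell:=\max\Big\{\frac12\log\frac{2\bar\sigma}{\underline\sigma},\ \frac{T\|Q\|}{\underline\sigma}\Big\}.$$

*Proof.* Take $g\equiv1$ in Lemma 1. The constant gain $S$ has $J_0=0$, so it solves the case $\alpha=0$. Existence for $\alpha>0$ was recalled in Section III.

Let $\lambda$ be an eigenvalue of $S$. If $\lambda\ge0$, (10) gives $\underline\sigma e^{2\lambda T}\le\bar\sigma$. If $\lambda<0$, it gives $\underline\sigma\le\bar\sigma e^{2\lambda T}+\|Q\|/(2|\lambda|)$, so one of the two summands is at least $\underline\sigma/2$. In all cases $T|\lambda|\le\ell$. Hence
$$V_\gamma\le T|S|^2\le n\ell^2/T.\tag{11}$$
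Every minimizer has $\int_0^T|A|\le\sqrt{TV_\gamma}\le\sqrt n\,\ell$, and (5) applies. ∎

**Remark 1.** Theorem 8 of [2], on the limit $\alpha\downarrow0$, assumes that a constant gain is feasible. By Theorem 1 this assumption always holds.

### B. The optimal cost over long horizons

**Lemma 2.** *Let $T\ge1$. For any $B$ we have $V_\gamma\le CT$ and $V_0\le C$. If $Q>0$, then also $V_\gamma\le C(1+\sqrt\gamma)$.*

*Proof.* The first bound follows from (11).

For $1\le\tau\le T$, apply Lemma 1 with $g_t=\tau/(\tau+T-t)$. Then
$$e^{G_{T-s}}=(1+s/\tau)^\tau,\qquad\dot g=g^2/\tau,\qquad g\le1,\qquad\int_0^Tg^2\le\tau.$$
By (10), an eigenvalue $\lambda\ge0$ of $S$ satisfies $4^\lambda\le\bar\sigma/\underline\sigma$. An eigenvalue $\lambda\le-1$ satisfies $\underline\sigma\le4^\lambda\bar\sigma+\|Q\|/|\lambda|$. Thus $|S|\le C$, and the choice $\tau=1$ gives $V_0\le C$.

Now let $Q>0$, and put $\kappa=q/(4\bar\sigma)$ and $\tau=1+\kappa^{-1}+\sqrt\gamma$. If $T<\tau$, the first bound suffices, so assume $T\ge\tau$. An eigenvalue $\lambda\ge-\kappa$ would make the last term in (10) at least
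$$q\int_0^Te^{-2\kappa s}ds\ge2(1-e^{-2})\bar\sigma>\bar\sigma,$$
which is impossible. Hence $S\le-\kappa I$.

The function $y=g\operatorname{tr}\Sigma$ therefore satisfies
$$\dot y\le g\big[(\tau^{-1}-2\kappa)y+\operatorname{tr}Q\big]\le g(\operatorname{tr}Q-\kappa y),$$
so $y\le C$. Consequently $\gamma E\le C\gamma\tau^{-2}g^3\le Cg^2$, and the total cost is at most $C\tau$. ∎

**Remark 2 (Size of the exponent in (3)).** Let $Q>0$ and consider a minimizer. Dividing the first inequality in (6) by $p$ and integrating gives $qT\min p\le C+2\sqrt{TV_\gamma}$. The second gives $\|\Sigma_{\rm fin}^{-1}\|\le\min p+V_\gamma/q$. Hence $V_\gamma\ge c$ for large $T$, and the exponent in (3) satisfies $\omega\ge c\sqrt T$.

### C. Polynomial bounds

**Theorem 2.** *Let $Q>0$. There are $c,C>0$, depending only on the data, such that for all $T\ge1$ and $\alpha\in[0,1]$, every solution of Problem 1 satisfies*
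$$cI\le\Sigma_t\le CT^{4n-1}I,\qquad t\in[0,T].$$

The upper bound rests on the fact that temporal attention keeps the gain almost constant on directions of large variance. We use this to construct a function of $\Sigma_t$ that is almost convex in time.

*Proof.* Theorem 3 below covers an interval $[\alpha_0,1]$ that depends only on the data, and Proposition 2 covers $\alpha=0$. Their proofs do not use the present theorem. So let $0<\alpha\le\alpha_0$. Then $\gamma\ge c$, and Lemma 2 gives
$$V_\gamma\le C\min(T,\sqrt\gamma),\qquad\int_0^TE\le V_\gamma/\gamma\le C.\tag{12}$$

*Step 1: Bounds on $A$ and $P$.* Let $a=\max|A|$ and $\bar p=\max p$. By (6), $\bar p\le\max(p_0,2a/q)$. Since $\int|\dot A|^2\le\bar pV_\gamma/\gamma$,
$$a^2\le\frac1T\int_0^T|A|^2+2\int_0^T|A||\dot A|\le\frac{V_\gamma}{T}+\frac{2V_\gamma}{\sqrt\gamma}\sqrt{\bar p}\le C(1+\sqrt a).$$
Thus $a\le C$ and $\bar p\le C$. This proves the lower bound.

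*Step 2: A bound on $Y=\Sigma^{-1/2}A\Sigma^{1/2}$.* Fix $t$ and vectors $\xi,\zeta$ with $\xi^\top\Sigma_t\xi=\zeta^\top\Sigma_t\zeta=1$. For $u\le t$ put $\xi_u=\Phi(t,u)^\top\xi$ and $\zeta_u=\Phi(t,u)^\top\zeta$. By (4),
$$\xi_u^\top\Sigma_u\xi_u\le1,\qquad\int_0^t|\xi_u|^2du\le1/q,$$
and likewise for $\zeta_u$. By (1),
$$\frac d{du}\big(\xi_u^\top A_u\Sigma_u\zeta_u\big)=\xi_u^\top(\dot A_u\Sigma_u+A_uQ)\zeta_u.$$
Integrating, and using Cauchy–Schwarz and (12),
$$|\xi^\top A_t\Sigma_t\zeta|\le Ca+\int_0^t|\xi_u|\sqrt{E_u}\,du+\frac{a\|Q\|}q\le C.$$
Hence $\|Y_t\|\le C$.

*Step 3: A spectral potential.* Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $\Sigma$. For $U\subseteq\{1,\dots,n\}$ write $\sigma_U=\prod_{i\in U}\sigma_i$. Define
$$\Psi(\Sigma)=\sum_Uw_{|U|}\sigma_U,\qquad w_0=1,\quad w_{k+1}=T^{-3-4(n-1-k)}w_k\quad(0\le k<n).$$
This is a polynomial in the entries of $\Sigma$. The weights satisfy
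$$w_{k+1}\le T^{-3}w_k,\qquad w_{k+1}=T^{-2}\sqrt{w_kw_{k+2}}.\tag{13}$$

Regard $w_{|U|}\sigma_U/\Psi$ as the law of a random set $U$. Let $\nu_i$ be the probability that $i\in U$, and let $\Gamma\ge0$ be the covariance matrix of the indicators of these events. For $i\ne j$ put
$$\beta_{ij}=\Psi^{-1}\sum_{U\cap\{i,j\}=\emptyset}w_{|U|+1}\sigma_U.$$
Then $\sigma_j\,\partial\nu_i/\partial\sigma_j=\Gamma_{ij}$ and $\nu_i-\nu_j=\beta_{ij}(\sigma_i-\sigma_j)$. Moreover,
$$\frac{|\Gamma_{ij}|}{\sigma_j}\le\frac{\nu_j}{\sigma_j}\le T^{-3},\qquad\beta_{ij}\le T^{-3},\qquad\beta_{ij}\sqrt{\sigma_i\sigma_j}\le T^{-2}.\tag{14}$$
The bounds by $T^{-3}$ follow from the first relation in (13). For the last bound, the second relation gives
$$w_{|U|+1}\sigma_U\sqrt{\sigma_i\sigma_j}\le\tfrac12T^{-2}\big(w_{|U|}\sigma_U+w_{|U|+2}\sigma_{U\cup\{i,j\}}\big),$$
which we sum over $U$ disjoint from $\{i,j\}$.

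*Step 4: Almost convexity.* The matrix $N=\Sigma\nabla\Psi/\Psi$ is a smooth function of $\Sigma$. It equals $\operatorname{diag}(\nu_i)$ in an orthonormal eigenbasis of $\Sigma$. With $h=\operatorname{tr}(AN)$, (1) and (14) give
$$\frac d{dt}\log\Psi=2h+\operatorname{tr}(QPN),\qquad0\le\operatorname{tr}(QPN)\le CT^{-3}.\tag{15}$$

Fix a time and work in an eigenbasis at that time. First-order perturbation theory gives
$$\dot N_{ii}=\sum_j\Gamma_{ij}\dot\Sigma_{jj}/\sigma_j,\qquad\dot N_{ij}=\beta_{ij}\dot\Sigma_{ij}\quad(i\ne j).$$
This formula for the differential of $N$ extends from simple to repeated eigenvalues by continuity. Therefore
$$\dot h=\operatorname{tr}(\dot AN)+\sum_{i,j}A_{ii}\Gamma_{ij}\Big(2A_{jj}+\frac{Q_{jj}}{\sigma_j}\Big)+\sum_{i\ne j}\beta_{ij}A_{ji}\big(A_{ij}\sigma_j+A_{ji}\sigma_i+Q_{ij}\big).$$
We estimate the terms using (14) and Steps 1 and 2.

- The sums $\sum A_{ii}\Gamma_{ij}A_{jj}$ and $\sum\beta_{ij}A_{ji}^2\sigma_i$ are nonnegative.
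- The terms containing $Q$ are at most $CT^{-3}$ in absolute value.
- Since $A_{ij}\sigma_j=Y_{ij}\sqrt{\sigma_i\sigma_j}$, we have $|\beta_{ij}A_{ji}A_{ij}\sigma_j|\le CT^{-2}$.
- By Cauchy–Schwarz, $|\operatorname{tr}(\dot AN)|^2\le E\sum_i\nu_i^2/\sigma_i\le nT^{-3}E$.

Thus $\dot h\ge-C(T^{-3/2}\sqrt E+T^{-2})$. By (12),
$$h_{t'}\ge h_t-C/T\qquad(0\le t\le t'\le T).$$

*Step 5: Conclusion.* Fix $t$. If $h_t\le0$, then $h\le C/T$ on $[0,t]$, and (15) gives $\Psi(\Sigma_t)\le C\Psi(\Sigma_{\rm init})$. If $h_t\ge0$, then $h\ge-C/T$ on $[t,T]$, and $\Psi(\Sigma_t)\le C\Psi(\Sigma_{\rm fin})$.

Since $w_k\le1$, we have $\Psi(\Sigma)\le\det(I+\Sigma)$, so both endpoint values are at most $C$. Hence $w_1\operatorname{tr}\Sigma_t\le C$, where $w_1=T^{-(4n-1)}$. ∎

## V. SPATIAL ATTENTION AND NEARBY WEIGHTS

Rescaling replaces $\gamma$ by $\gamma/r$, which suggests comparing minimizers at large scales with the purely spatial problem. We do so by a compactness argument iterated over scales, as in elliptic regularity theory [8]. In Subsections A–C we assume $Q>0$.

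### A. Limits of rescaled minimizers

Call a path an *extremal* if it solves (9) with $\gamma=0$ and a symmetric $\Lambda$. Then $A=\Lambda\Sigma$, and $(\Sigma,\Lambda)$ solves a polynomial differential equation, so extremals are smooth. Differentiation gives $\dot A=AA^\top-A^\top A+\Lambda Q$. It follows that $H=|A|^2+\operatorname{tr}(\Lambda Q)$ is constant, and that $\theta=\operatorname{tr}A$ satisfies
$$\dot\theta=H-|A|^2\le H-\theta^2/n.\tag{16}$$
Equality holds only when $A$ is a multiple of $I$.

In the next two lemmas, constants may depend on the given sequence or extremal.

**Lemma 3 (Compactness).** *Let $\mathcal I$ be an open interval. Let $(A^k,\Sigma^k)$ be minimizers between their own endpoints, with weights $\gamma_k\to0$. Suppose that on each compact interval $K\subset\mathcal I$ they are defined for large $k$, with $\mathcal J_{\gamma_k}(K)$, $\Sigma^k$ and $P^k$ uniformly bounded. Then, along a subsequence,*
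$$\Sigma^k\to\Sigma\ \text{locally uniformly},\qquad A^k\to A\ \text{in }L^2_{\rm loc},\qquad\gamma_kE^k\to0\ \text{in }L^1_{\rm loc}.$$
*The limit is an extremal. It satisfies $\int_K|A|^2\le\int_K|\hat A|^2$ for every smooth path $(\hat A,\hat\Sigma)$ that agrees with it outside a compact interval $K\subset\mathcal I$.*

*Proof.* All bounds are local. By (1), $\Sigma^k$ and $P^k$ are bounded in $H^1$. The matrix $\Pi^k=\gamma_k\dot A^k\Sigma^k$ tends to $0$ in $L^2$, since $|\Pi^k|^2\le C\gamma_k\cdot\gamma_kE^k$.

*Step 1: The multipliers.* Take $K$ so short that $\int_K|A^k|\le1/4$ for all large $k$. Let $\eta\ge0$ be smooth and supported in $K$, with integral one. By (9),
$$\int\eta\Lambda^k=\int\eta A^kP^k+\int\Pi^k\tfrac d{dt}(\eta P^k),$$
which is bounded. The first equation in (9) now gives
$$\sup_K|\Lambda^k|\le C+\int_K|\dot\Lambda^k|\le C+\tfrac12\sup_K|\Lambda^k|.$$
So $\Lambda^k$ is bounded in $W^{1,1}_{\rm loc}$, and hence precompact in $L^2_{\rm loc}$. Along a subsequence, $\Sigma^k\to\Sigma$ locally uniformly, $\Lambda^k\to\Lambda$ in $L^2_{\rm loc}$, and $A^k\rightharpoonup A$. The second equation in (9) gives $A=\Lambda\Sigma$.

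*Step 2: Strong convergence.* Test that equation with $\eta A^k$, for any smooth compactly supported $\eta\ge0$. This yields
$$\int\eta\big(|A^k|^2+\gamma_kE^k\big)=\int\eta\langle\Lambda^k\Sigma^k,A^k\rangle-\int\dot\eta\langle\Pi^k,A^k\rangle\longrightarrow\int\eta|A|^2.$$
By weak lower semicontinuity, $A^k\to A$ strongly and $\gamma_kE^k\to0$. We can now pass to the limit in (1) and (9).

*Step 3: Minimality.* Put
$$\hat\Sigma^k=\Sigma^k+\hat\Sigma-\Sigma,\qquad\hat A^k=(A^k\Sigma^k+\hat A\hat\Sigma-A\Sigma)(\hat\Sigma^k)^{-1}.$$
For large $k$ this is a path that agrees with $(A^k,\Sigma^k)$ outside $K$, and $\hat A^k\to\hat A$ in $L^2(K)$. The derivative of $\hat A^k$ is bounded by $C(1+|A^k|^2+|\dot A^k|)$. By (8) and Step 2, its weighted temporal cost on $K$ tends to $0$. The minimality of $(A^k,\Sigma^k)$ gives the claim. ∎

For an extremal at negative times $t=-s$, introduce
$$z=(\bar\Sigma,\bar\Lambda)=(s^{-1}\Sigma_{-s},\,s^2\Lambda_{-s}),\qquad\bar A=\bar\Lambda\bar\Sigma=sA_{-s},\qquad D=|\det\bar\Lambda|.$$
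With primes denoting derivatives in $\log s$, these satisfy the autonomous system
$$\bar\Sigma'=-\bar\Sigma-\bar A\bar\Sigma-\bar\Sigma\bar A^\top-Q,\qquad\bar\Lambda'=2\bar\Lambda+\bar\Lambda\bar A+\bar A^\top\bar\Lambda,\tag{17}$$
and $D'=2(n+s\theta_{-s})D$. The point $z_*=(Q,-Q^{-1})$ is an equilibrium, with $\bar A=-I$. Our use of (16) and $D$ is modeled on the Riccati proof of the Bishop–Gromov theorem [9].

**Lemma 4 (Asymptotics of extremals).**

*(i) If an extremal on $(-\infty,0)$ has $\int_{-\infty}^{-1}|A|^2<\infty$, then $H=0$, the function $D$ is positive and nondecreasing in $s$, and $z\to z_*$ as $s\to\infty$.*

*(ii) If an extremal satisfies $csI\le\Sigma_{-s}\le CsI$ and $\int_{-2s}^{-s}|A|^2\le C/s$ for all small $s>0$, then $z-z_*=O(s^{3/2})$ as $s\downarrow0$.*

*Proof.* *Step 1: Rigidity.* Suppose that $H=0$ and that $D$ is a positive constant on an interval. There $\theta_{-s}=-n/s$, so equality holds in (16) and $\bar A=-I$. By (17), $\bar\Lambda$ is constant. Hence so is $\bar\Sigma=-\bar\Lambda^{-1}$, and $0=\bar\Sigma'=\bar\Sigma-Q$. Thus $z\equiv z_*$.

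*Step 2: Monotonicity in (i).* By (16), $\theta_t-Ht$ has a finite limit as $t\to-\infty$. Since $\theta$ is square integrable there, both $H$ and this limit vanish. So $\theta_t=-\int_{-\infty}^t|A|^2$.

We claim that $\Lambda$ is invertible. By (9), $\Lambda_t=\Phi(-1,t)^\top\Lambda_{-1}\Phi(-1,t)$. Suppose that $\Lambda_{-1}v=0$ with $v\ne0$, and put $v_t=\Phi(t,-1)v$. Then $\Lambda_tv_t=0$, so
$$\tfrac d{dt}|v_t|^2=2v_t^\top\Lambda_t\Sigma_tv_t=0.$$
It follows that $\|\Phi(-1,t)\|\ge1$ for all $t$. But (4) gives $q\int_{-\infty}^{-1}|\Phi(-1,t)|^2dt\le\operatorname{tr}\Sigma_{-1}$, a contradiction.

Hence $D>0$, $A\ne0$ and $\theta<0$. By (16), the negative function $n/\theta$ has derivative at least $1$ on $(-\infty,0)$. Therefore
$$\int_{-\infty}^{-s}|A|^2=-\theta_{-s}\le n/s,\tag{18}$$
and $D'\ge0$.

*Step 3: Convergence in (i).* First, $\liminf_{t\to-\infty}p_t=0$. Otherwise (6) would give $\frac d{dt}p^{-1}\ge q-C|A|$ near $-\infty$, forcing $p_t^{-1}\to-\infty$ as $t\to-\infty$. Now (6) and (18) give $p_{-s}\le n/(qs)$, that is, $\bar\Sigma\ge(q/n)I$.

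By (18), each interval $[s,2s]$ with $s\ge1$ contains a point where $|\bar A|\le2\sqrt n$. At that point $\bar\Lambda=\bar A\bar\Sigma^{-1}$ is bounded. So is $\det\bar\Sigma=|\det\bar A|/D$, and hence so is $\bar\Sigma$. Since $\int_{-2s}^{-s}|A|\le\sqrt n$, Grönwall's inequality transfers these bounds to $s$.

The forward orbit of (17) is thus precompact in $\mathbb S^n_+\times\mathbb S^n$. Its limit set is invariant. On that set $D$ is a positive constant, and $s^2H=|\bar A|^2+\operatorname{tr}(\bar\Lambda Q)$ vanishes. By Step 1 the limit set is $\{z_*\}$.

*Step 4: Convergence in (ii).* Here $\bar\Sigma$ stays in a compact subset of $\mathbb S^n_+$ by hypothesis, and $\bar\Lambda$ is bounded as in Step 3. Let $\Omega$ be the compact invariant limit set of $z$ as $s\downarrow0$. Each orbit in $\Omega$ is an extremal on $(-\infty,0)$ with $|A_{-s}|\le C/s$, so (i) applies to it. In particular $0<D\le D(z_*)$ on $\Omega$.

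If a point minimizes $D$ on $\Omega$, then $D$ is constant on its backward orbit, and the point equals $z_*$ by Step 1. So the minimum is $D(z_*)$. Every point of $\Omega$ is then a minimizer, and $\Omega=\{z_*\}$.

*Step 5: The rate.* Diagonalize $Q=\operatorname{diag}(q_i)$, and put $X=\bar\Sigma-Q$ and $Z=Q\bar\Lambda Q+Q$. The linearization of (17) at $z_*$ is
$$X_{ij}'=X_{ij}+b(X_{ij}-Z_{ij}),\qquad Z_{ij}'=b(X_{ij}-Z_{ij}),\qquad b=\frac{q_i}{q_j}+\frac{q_j}{q_i}\ge2.$$
Its eigenvalues are $\frac12(1\pm\sqrt{1+4b})$, each either at least $2$ or at most $-1$.

An orbit that converges in backward time to a hyperbolic equilibrium does so at every exponential rate below the least positive real part of an eigenvalue [10, Ch. 13]. In the time variable $\log s$, this gives $z-z_*=O(s^{3/2})$. ∎

### B. Sharp bounds

**Theorem 3.** *Let $Q>0$. There are $\alpha_0\in(0,1)$ and $c,C>0$, depending only on the data, such that for $T\ge1$ and $\alpha\in[\alpha_0,1]$, every solution of Problem 1 satisfies, for all $t\in[0,T]$,*
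$$c\big(1+\min(t,T-t)\big)I\le\Sigma_t\le C\big(1+\min(t,T-t)\big)I,\tag{19}$$
$$\mathcal J_\gamma([0,t])\le\frac C{1+T-t}.\tag{20}$$

*Proof.* Assume $\gamma\le1$. Call a scale $r\in[1,T/4]$ *good* for a minimizer if its rescaling satisfies
$$\tfrac12Q\le\Sigma^r_u\le3Q\ \text{ on }[-2,-1],\qquad\mathcal J_{\gamma/r}([-2,-1])\le n.\tag{21}$$
The equilibrium $z_*$ corresponds to the path $(I/u,-uQ)$. With weight $0$, this path satisfies (21) strictly.

*Step 1: A comparison.* We claim that if $r=1$ or $r$ is good, then
$$\mathcal J_\gamma([0,T-r])\le C/r,\qquad\|\Sigma_{T-r}\|\le Cr.\tag{22}$$
For $r=1$ this follows from Lemma 2 and (5). For a good scale only the first bound needs proof.

Consider the Brownian bridge path
$$A^\circ_t=-\frac I{T-t},\qquad\Sigma^\circ_t=\Big(1-\frac tT\Big)^2\Sigma_{\rm init}+\frac{t(T-t)}TQ.$$
For $s\ge1$ we have $\|\Sigma^\circ_{T-s}\|\le Cs$. Its cost on $[0,T-r]$ is therefore at most $\int_r^\infty(ns^{-2}+Cs^{-3})\,ds\le C/r$.

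Rescale both paths by $r$ and splice them on $[-2,-1]$ by (7), using a fixed cutoff that is $0$ near $-2$ and $1$ near $-1$. On that interval both covariances lie between $Q/2$ and $CI$. Hence
$$|\tilde A|\le C(1+|A^r|),\qquad\big|\tfrac d{du}\tilde A\big|\le C(1+|A^r|^2+|\dot A^r|).$$
By (8), (21) and $\gamma/r\le1$, the splice has rescaled cost at most $C$.

In the original variables we obtain a feasible path that equals the minimizer on $[T-r,T]$ and costs at most $C/r$ before that. Minimality gives (22).

*Step 2: Passing to a larger scale.* We claim that there is $M\ge4$ with the following property. If $\gamma\le1/M$, if $r=1$ or $r$ is good, and if $T\ge Mr$, then $[2r,Mr]$ contains a good scale.

Otherwise, take a counterexample $(\gamma_k,T_k,r_k)$ for each $M=k$, and rescale its minimizer by $r_k$. By (22), the rescaled costs on $[-T_k/r_k,-1]$ and the covariances at time $-1$ are bounded. On compact subsets of $(-\infty,-1)$, the first line of (5) bounds the covariances above. The second line, applied over unit intervals, bounds them below.

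Lemma 3 yields a limiting extremal on $(-\infty,-1)$ with $\int|A|^2\le C$. By Lemma 4(i), after a shift of time, $s^{-1}\Sigma_{-s}\to Q$ and $sA_{-s}\to-I$. So for some $\rho\ge2$, the path $(\rho A_{\rho u},\rho^{-1}\Sigma_{\rho u})$ satisfies (21) strictly, with weight $0$. By the three convergences in Lemma 3, the scale $\rho r_k$ is good for large $k$ in the subsequence. This is a contradiction.

*Step 3: Iteration.* Put $\alpha_0=M/(M+1)$, so that $\alpha\ge\alpha_0$ means $\gamma\le1/M$. Starting from $r=1$, apply Step 2 until $Mr>T$. Every $s\in[1,T]$ then lies in $[r,Mr]$ for some $r$ satisfying (22). Thus
$$\mathcal J_\gamma([0,T-s])\le C/s,\qquad\int_{T-s}^{T-r}|A|\le C,$$
and (5) gives $\|\Sigma_{T-s}\|\le Cs$. For $s\le1$ we use Lemma 2 and (5). This proves (20), together with the bound $\|\Sigma_t\|\le C(1+T-t)$.

*Step 4: The remaining bounds.* By (20), $\int_0^{T/2}|A|\le C$. So (5) gives (19) for $t\le T/2$. For $t\ge T/2$, (6) and (20) give
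$$p_t\le p_{T/2}+\frac1q\int_0^t|A|^2\le\frac C{1+T-t}.\qquad∎$$

### C. The limiting profile

**Theorem 4 (Sine profile).** *Let $Q>0$, and let $\alpha_0$ be as in Theorem 3. Take any sequence of minimizers with fixed data, weights in $[\alpha_0,1]$ and horizons $T\to\infty$. Then*
$$\frac1T\Sigma_{Tu}\to\frac{\sin\pi u}{\pi}\,Q\ \text{ uniformly on }[0,1],\qquad TA_{Tu}\to-\frac\pi2\tan\frac{\pi u}2\,I\ \text{ in }L^2_{\rm loc}(0,1).$$

*Proof.* Write $(A^\circ,\Sigma^\circ)$ for the claimed limit. Substitution shows that it is a path.

By Theorem 3, Lemma 3 applies to $(TA_{Tu},T^{-1}\Sigma_{Tu})$ on $(0,1)$. Let $(A,\Sigma)$ now denote any subsequential limit. It suffices to show that this limit is $(A^\circ,\Sigma^\circ)$, since (19) gives uniformity near $u=0$ and $u=1$.

*Step 1: Behavior at the ends.* The limit satisfies
$$c\min(u,1-u)I\le\Sigma_u\le C\min(u,1-u)I,\qquad\int_0^u|A|^2\le\frac C{1-u}.$$
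Near $u=0$ the gain is integrable, so $\Lambda$ is bounded. Thus $A_u=\Lambda_u\Sigma_u=O(u)$ and $\Sigma_u=uQ+O(u^3)$. Near $u=1$, Lemma 4(ii) gives
$$A_{1-s}=-I/s+O(s^{1/2}),\qquad\Sigma_{1-s}=sQ+O(s^{5/2}).$$
The path $(A^\circ,\Sigma^\circ)$ has the same expansions at both ends.

*Step 2: A bound on $H$.* Splice the two paths by (7). Take $\chi=1$ outside $[\varepsilon,1-\varepsilon]$, $\chi=0$ on $[2\varepsilon,1-2\varepsilon]$, and $|\dot\chi|\le C/\varepsilon$. On the two transition intervals, Step 1 gives $\tilde A-A^\circ=O(\varepsilon^{1/2})$ and $A^\circ=O(\varepsilon^{-1})$. The minimality in Lemma 3 yields
$$\int_\varepsilon^{1-\varepsilon}|A|^2\le\int_\varepsilon^{1-\varepsilon}|A^\circ|^2+O(\varepsilon^{1/2})=\frac n\varepsilon-\frac{n\pi^2}4+o(1).$$
By (16), the left side equals
$$H(1-2\varepsilon)+\theta_\varepsilon-\theta_{1-\varepsilon}=\frac n\varepsilon+H+o(1).$$
Hence $H\le-n\pi^2/4$.

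*Step 3: Identification.* Put $\psi=\arctan\big(-2\theta/(n\pi)\big)$. By (16) and Step 2, $\dot\psi\ge\pi/2$. Also $\psi_{0+}=0$ and $\psi<\pi/2$ on $(0,1)$. Therefore $\psi_u=\pi u/2$, and equality holds in (16). It follows that $A=(\theta/n)I=A^\circ$. Finally, (1) and $\Sigma_{0+}=0$ give $\Sigma=\Sigma^\circ$. ∎

**Remark 3 (Weak noise).** Replace $Q$ by $\varepsilon Q$. The pair $(\varepsilon^{-1}A_{u/\varepsilon},\Sigma_{u/\varepsilon})$ then solves the problem with noise $Q$, horizon $\varepsilon T$ and weight $\varepsilon^2\gamma$. So for any given $\alpha\in(0,1]$, the conclusion of Theorem 4 holds for the noise $\varepsilon Q$ once $\varepsilon$ is small enough.

### D. Singular noise

**Proposition 1.** *Let $\alpha=1$ and $T\ge1$, and let $B$ be arbitrary. Every solution of Problem 1 satisfies $cT^{-1}I\le\Sigma_t\le CT^{3/2}I$.*

*Proof.* By Lemma 2, $\int_0^T|A|^2\le C$. From (1) and (9) with $\gamma=0$,
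$$\frac{d^2}{dt^2}\operatorname{tr}\Sigma=4\operatorname{tr}(A^\top\Sigma A)+4\operatorname{tr}(AQ)\ge-4|Q||A|.$$
The Dirichlet Green function of $[0,T]$ is at most $T/4$. Hence
$$\operatorname{tr}\Sigma_t\le n\bar\sigma+T|Q|\int_0^T|A|\le CT^{3/2}.$$

The same equations give
$$\frac d{dt}\operatorname{tr}\Lambda=-2\operatorname{tr}(\Lambda\Sigma\Lambda)\le0,\qquad\frac d{dt}\operatorname{tr}P=-2\operatorname{tr}\Lambda-\operatorname{tr}(PQP)\le-2\operatorname{tr}\Lambda_T.$$
It remains to bound $\Lambda_T$. By (4) and the cost bound, $\Sigma\ge cI$ on $[T-\delta,T]$, for some $\delta\in(0,1]$ depending only on the data. This interval contains a point where $|A|\le C$, and there $|\Lambda|=|AP|\le C$. Grönwall's inequality gives $|\Lambda_T|\le C$. Thus $\operatorname{tr}P_t\le CT$. ∎

## VI. TEMPORAL ATTENTION

By Theorem 1, the minimizers at $\alpha=0$ are exactly the feasible constant gains. The cost does not control their size, so a different argument is needed.

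We use Nazarov's form of Turán's lemma [11]. Let $f(t)=\sum_{k=1}^nc_ke^{\lambda_kt}$ with $c_k,\lambda_k\in\mathbb C$. For an interval $K$ and a subset $K'$ of positive measure,
$$\sup_K|f|\le e^{|K|\max_k|\operatorname{Re}\lambda_k|}\big(C_0|K|/|K'|\big)^{n-1}\sup_{K'}|f|,$$
where $C_0$ is an absolute constant.

**Proposition 2.** *Let $Q>0$, $\alpha=0$ and $T\ge1$. Every solution of Problem 1 satisfies $cI\le\Sigma_t\le CI$.*

*Proof.* Let $A$ be a feasible constant gain, and put $R_t=\int_0^te^{As}Qe^{A^\top s}ds$. Then $R_t\le\Sigma_{\rm fin}$, so $\int_0^T|e^{As}|^2ds\le C$.

Evaluate the terminal condition on a complex eigenvector of $A^\top$ with eigenvalue $\lambda$. This gives the Hermitian form of (10), with $g\equiv1$ and $\operatorname{Re}\lambda$ in place of $\lambda$. As in Theorem 1, $|\operatorname{Re}\lambda|\le\ell/T\le C$.

Let $f$ be an entry of $e^{At}$, and let $K\subset[0,T]$ be a unit interval. The set $K'=\{t\in K:|f(t)|^2\le2\int_K|f|^2\}$ has measure at least $1/2$. Nazarov's inequality gives $\sup_K|f|\le C\|f\|_{L^2(K)}$ when $A$ is diagonalizable. The constant depends only on $n$ and the bound on the real parts, so the estimate extends to all $A$ by approximation.

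Thus $\|e^{At}\|\le C$ on $[0,T]$, and $\Sigma_t=e^{At}\Sigma_{\rm init}e^{A^\top t}+R_t\le CI$. In particular $\Sigma_{T-t}\le C\Sigma_{\rm init}$. Therefore
$$\Sigma_{\rm fin}=e^{At}\Sigma_{T-t}e^{A^\top t}+R_t\le C\Sigma_t,$$
which is the lower bound. ∎

## VII. CONCLUDING REMARKS

Minimum-attention steering between positive definite covariances is solvable for every weight and every noise. Under nonsingular noise, optimal covariances stay uniformly nondegenerate and grow at most polynomially with the horizon. For weights near $1$, their size is determined at every time up to constant factors, and their limiting profile depends only on the noise.

Two questions remain open. First, the threshold $\alpha_0$ comes from compactness and is not explicit. We do not know whether Theorems 3 and 4 hold for every fixed $\alpha>0$, and we do not claim that the exponent $4n-1$ is optimal. Second, for nonzero singular noise and $0<\alpha<1$, Theorem 1 gives bounds uniform in $\alpha$, but we have not proved bounds polynomial in $T$.

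## REFERENCES

[1] R. W. Brockett, "Minimum attention control," in *Proc. 36th IEEE Conf. Decision and Control*, 1997, pp. 2628–2632.

[2] R. Sabbagh, A. Eldesoukey, M. Abdelgalil, and T. T. Georgiou, "Minimizing control attention: The linear Gauss-Markov paradigm," arXiv:2512.07046, 2025.

[3] R. Sabbagh, A. Eldesoukey, M. Abdelgalil, and T. T. Georgiou, "On the isospectral nature of minimum-shear covariance control," arXiv:2604.07608, 2026.

[4] R. Sabbagh and T. T. Georgiou, "Isospectral steering," arXiv:2604.23895, 2026.

[5] A. Selim, F. Liu, S. Ganguly, and P. Tsiotras, "Continuous-time covariance steering with common free-final time: Finite-horizon solutions and infinite-horizon limits," arXiv:2608.10267, 2026.

[6] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, Part II," *IEEE Trans. Automat. Control*, vol. 61, no. 5, 2016.

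[7] S. N. Armstrong and C. J. Hillar, "Solvability of symmetric word equations in positive definite letters," *J. London Math. Soc.*, vol. 76, 2007; arXiv:math/0507306.

[8] M. Avellaneda and F.-H. Lin, "Compactness methods in the theory of homogenization," *Comm. Pure Appl. Math.*, vol. 40, pp. 803–847, 1987.

[9] P. Petersen, *Riemannian Geometry*, 3rd ed. Springer, 2016.

[10] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

[11] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, pp. 663–717, 1994.
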